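# Power bounds when the efficient score cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a point of identification failure, the efficient score may be no larger than the error with which it can be estimated. This paper asks how much of the efficient information a test can then use. I show that, in any locally asymptotically normal i.i.d. model, the usual power bounds hold with the information replaced by a harmonic mean of the shares of the score that could be learned from *larger* samples. The new bounds allow for rank deficiency and are attained in a family of models. In a single index model and in a model identified by non-Gaussianity, the classical bound is uniformly attainable if and only if the concentration parameter grows faster than $n^{3/(2s+1)}$, where $s$ is the smoothness of the nuisance function.

## 1 Introduction

Semiparametric power bounds describe what a test could achieve if the efficient score were known. Lee (2024) extends these bounds to singular efficient information, and attains them with C($\alpha$) tests that remain locally regular under weak identification. His tests estimate the efficient score and discard the directions in which its estimated variance is small.

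This treats two situations. At a fixed, well identified parameter the score can be estimated and all the information is used. Within $n^{-1/2}$ of identification failure there is no information to use against local alternatives. In between, the information in the sample diverges but the score may be only partly estimable. What is the power bound there?

A natural guess is that a test can use the share of the score's variance that can be estimated from the sample. This guess can be too small by an arbitrarily large factor. Let $Q(c)$ bound the share that can be estimated from $cn$ observations. I show that a test based on $n$ observations can use at most the share

$$
\mathcal J=\left(\int_1^\infty Q(c)^{-1}\,\frac{dc}{c^2}\right)^{-1}. \tag{1}
$$

More precisely, every limiting power function is a power function in a Gaussian shift with information $\mathcal J$. Here $Q$ may be a singular matrix, the test is unrestricted, and the model need only be i.i.d. and locally asymptotically normal. One-sided, two-sided and maximin bounds follow, as does a convolution theorem. I also give a two-parameter family of problems in which (1) is attained exactly.

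I then apply the bound to two examples. In both, efficiency requires far more than divergence of the concentration parameter. With two derivatives, it must grow faster than $n^{3/5}$.

Three lines of earlier work are close to this one. The first concerns attainment of information bounds. Klaassen (1987) shows that an efficient estimator exists only if its influence function can be estimated consistently. Ritov and Bickel (1990) and Robins et al. (2009) give models in which the bound is unattainable. In a shift model, Dalalyan, Golubev and Tsybakov (2006) identify the second-order risk with the risk of estimating the score, and suggest that this link is general. Formula (1) is a quantitative version of Klaassen's necessary condition, for an arbitrary model in which the loss is of first order.

The second concerns many instruments. Chioda and Jansson (2009) derive bounds for invariant procedures in the Gaussian model. Yap (2025) proves optimality within a class of leave-one-out tests under heterogeneous effects. Both rest on a reduction by rotation invariance, which is not needed here.

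The third concerns weak identification more generally (Andrews and Cheng, 2012; Kaji, 2021; Andrews and Mikusheva, 2022). With finitely many moment conditions, efficiency bounds remain attainable under drifting identification strength (Dovonon, Atchadé and Doko Tchatoka, 2022). The examples below show where this ends when the score depends on an unknown function.

## 2 Learning the efficient score

### 2.1 The local setup

Consider testing $\mathrm H_0:\theta=\theta_0$ from $n$ i.i.d. observations. Let $P_\eta$ be the null law of one observation when the nuisance parameter is $\eta$. Write $\tilde\ell_\eta$ for the efficient score and $\tilde{\mathcal I}_\eta$ for its variance.

Let $u_\eta$ be an $r$-vector of standardised scores, with local alternatives $P_{n,\eta,t}$, $t\in\mathbb R^r$, and $P_{n,\eta,0}=P_\eta^n$. In the leading case $u_\eta$ is an orthonormal basis for the span of the components of $\tilde\ell_\eta$. The alternatives are then least favourable perturbations with $\theta=\theta_0+\tau/\sqrt n$ and $|t|^2=\tau^\top\tilde{\mathcal I}_\eta\tau$. Everything except $r$ may depend on $n$, so the information may tend to zero.

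A bound at a single $\eta$ cannot reflect ignorance of the score, since the test may be tailored to that $\eta$. I therefore bound the average power

$$
\pi_n(t):=\int P_{n,\eta,t}\phi_n\,d\Lambda_n(\eta)
$$

of a test $\phi_n$, for a probability measure $\Lambda_n$ which may be chosen freely. This also bounds worst-case power over any set carrying $\Lambda_n$. Under $\mathbb P$, $\eta\sim\Lambda_n$ and $W_1,W_2,\ldots$ are i.i.d. $P_\eta$ given $\eta$. All functions of $\eta$ and the data are assumed jointly measurable.

**Example 1** (Single index model). Let $Y=f(X_1+X_2\theta)+\epsilon$, with $(X_1,X_2,\epsilon)\sim\mathcal N(0,I_3)$ and $\theta_0=0$. With $\varphi$ the standard normal density,

$$
\tilde\ell_f=\epsilon X_2f'(X_1),\qquad \tilde{\mathcal I}_f=\int f'^2\varphi .
$$

Identification fails if $f'=0$. The standardised score depends on the *direction* of $f'$, which becomes harder to estimate as $f'$ shrinks.

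### 2.2 Local asymptotic normality

**Assumption 1.** *$P_\eta u_\eta=0$. For each $\varepsilon>0$, in $\mathbb P$-probability,*

$$
P_\eta u_\eta u_\eta^\top\to I_r,\qquad P_\eta|u_\eta|^2\mathbf 1\{|u_\eta|>\varepsilon\sqrt n\}\to0 .
$$

*For each $t$, with $\Delta_n:=n^{-1/2}\sum_{i\le n}u_\eta(W_i)$,*

$$
\log\frac{dP_{n,\eta,t}}{dP_\eta^n}=t^\top\Delta_n-\tfrac12|t|^2+o_{\mathbb P}(1). \tag{2}
$$

### 2.3 Learning curves

Let $U$ be the $m\times r$ matrix with rows $u_\eta(W_i)^\top$, $i\le m$. A researcher who does not know $\eta$ builds a fixed number of regressors from $W_1,\dots,W_m$, by any method. A learning curve bounds how much of $U$ those regressors can explain.

**Definition 1.** *A function $Q$ from $[1,\infty)$ to the symmetric matrices with $0\preceq Q\preceq I_r$, having finitely many discontinuities, is a* learning curve *if the following holds. Let $m/n\to c\ge1$, let $k$ be fixed, and let $\hat\Pi$ be any sequence of orthogonal projections on $\mathbb R^m$, of rank at most $k$, which are functions of $W_1,\dots,W_m$. Then, for each $\varepsilon>0$,*

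$$
\mathbb P\left(m^{-1}U^\top\hat\Pi U\preceq Q(c)+\varepsilon I_r\right)\to1. \tag{3}
$$

The constant $I_r$ is always a learning curve. It is the only one if there are estimates with $m^{-1}\sum_i|\hat u_i-u_\eta(W_i)|^2\to0$ in probability. Any smaller curve is an impossibility statement about estimation under the null alone.

**Definition 2.** *The* usable information *associated with $Q$ is*

$$
\mathcal J:=\lim_{\varepsilon\downarrow0}\mathcal J_\varepsilon,\qquad \mathcal J_\varepsilon:=\left(\int_1^\infty\big(Q(c)+\varepsilon I_r\big)^{-1}\frac{dc}{c^2}\right)^{-1}.
$$

The limit exists by monotonicity. It satisfies $0\preceq\mathcal J\preceq I_r$, and $\mathcal J=I_r$ if and only if $Q=I_r$ almost everywhere.

## 3 Power optimality

Throughout this section Assumption 1 holds, $Q$ is a learning curve and $Z\sim\mathcal N(0,I_r)$.

**Theorem 1.** *Let $\phi_n$ be any sequence of tests. Every subsequence has a further subsequence along which, for some measurable $\psi:\mathbb R^r\to[0,1]$,*

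$$
\pi_n(t)\to\mathbb E\,\psi(Z+\mathcal J^{1/2}t)\qquad\text{for all }t\in\mathbb R^r .
$$

Informally, the proof runs as follows. Start with a very large null sample and delete observations at random until $n$ remain. If time is $x=n/m$ when $m$ remain, then $\sqrt n$ times the average score behaves like a Brownian motion on $[0,1]$. Biasing the deletions gives it a drift $a(x)$, and *any* drift with $\int_0^1a=t$ produces the alternative $t$. The part of the bias that cannot be learned from the current sample is undetectable. The information revealed is thus at most $\int_0^1a(x)^\top Q(1/x)a(x)\,dx$, whose infimum over $a$ is $t^\top\mathcal Jt$.

Spreading a change of measure over time is an idea from stochastic control and stochastic localisation (Boué and Dupuis, 1998; Eldan, 2013). Undetectability is proved by a conditional form of the second moment method (Ingster and Suslina, 2003).

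Fix $\alpha\in(0,1)$ and say that $\phi_n$ has level $\alpha$ if $\limsup_n\pi_n(0)\le\alpha$. Let $z_\alpha$ and $c_q$ be the $1-\alpha$ quantiles of $\mathcal N(0,1)$ and $\chi^2_q$, and put $\Psi_q(a):=\mathrm P(\chi_q^2(a)>c_q)$.

### 3.1 Tests of a scalar parameter

**Corollary 1.** *Let $r=1$ and let $\phi_n$ have level $\alpha$. Then $\limsup_n\pi_n(t)\le\Phi(\mathcal J^{1/2}|t|-z_\alpha)$. If also $\liminf_n\pi_n(t)\ge\alpha$ for every $t$, then $\limsup_n\pi_n(t)\le\Psi_1(\mathcal Jt^2)$.*

### 3.2 Tests of a multivariate parameter

**Corollary 2.** *Let $\phi_n$ have level $\alpha$ and let $a>0$. If $q:=\operatorname{rank}\mathcal J\ge1$, then*

$$
\limsup_n\ \inf_{t^\top\mathcal Jt=a}\pi_n(t)\le\Psi_q(a).
$$

*If $\mathcal J\ne I_r$, then $\limsup_n\inf_{|t|^2=a}\pi_n(t)<\Psi_r(a)$.*

Taking $Q=I_r$ recovers, along least favourable directions, the i.i.d. bounds of Choi, Hall and Schick (1996) and of Theorems 2 and 3 in Lee (2024). By the last statement, those bounds cannot be attained if any learning curve differs from $I_r$ on an interval.

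### 3.3 The degenerate case

**Corollary 3.** *If $Q(c)t=0$ for all $c$ in some interval of positive length, then $\mathcal Jt=0$ and $\pi_n(t)-\pi_n(0)\to0$ for every sequence of tests.*

Thus a score which cannot be learned at all from $1.01n$ observations gives no local power at $n$, even if it could be learned perfectly from $2n$.

### 3.4 Discussion of the power bounds

**Degrees of freedom.** The rank that governs Corollary 2 is that of $\mathcal J$. It can be smaller than the rank of $\tilde{\mathcal I}_\eta$ at every $\eta$ under consideration.

**Local regularity.** A test which is locally regular along the sequences considered has the same limiting power whatever the local perturbation of $\eta$. For such tests the bounds apply to all these perturbations.

**Estimators.** Theorem 1 also sharpens the convolution theorem of Hájek (1970) and the non-existence result of Chamberlain (1986).

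**Corollary 4.** *Suppose that statistics $T_n$ satisfy $T_n-t\rightsquigarrow\mathcal L$ under $\int P_{n,\eta,t}\,d\Lambda_n$, for every $t$ and a fixed law $\mathcal L$. Then $\mathcal J$ is nonsingular and $\mathcal L=\mathcal N(0,\mathcal J^{-1})*\mathcal M$ for some law $\mathcal M$.*

### 3.5 Attaining the power bounds

Fix an integer $p\ge2$ and $\lambda>0$, and let $K\to\infty$ with $K^2/n\to0$. Let $W\sim\mathcal N(\nu/\sqrt n,I)$, where $\nu$ is a $K\times p$ array regarded as a vector. The null hypothesis is

$$
F(\nu):=\sum_{j=1}^K\prod_{l=1}^p\nu_{jl}=0 .
$$

For $p=2$ it says that two long vectors of regression coefficients are orthogonal. This is the form taken by the null with many instruments and heterogeneous effects (Yap, 2025).

To define $\Lambda_n$, draw $\tilde\nu$ with i.i.d. $\mathcal N(0,\lambda)$ entries. Obtain $\nu$ by projecting the first column onto the orthocomplement of $(\prod_{l\ge2}\tilde\nu_{jl})_{j\le K}$, so that $F(\nu)=0$. Put $e:=\nabla F(\nu)/|\nabla F(\nu)|$. Euler's identity gives $e^\top\nu=0$, so the standardised efficient score is $u_\nu=e^\top W$. Let $P_{n,\nu,t}$ have parameter $\nu+te$. Then Assumption 1 holds, with no remainder in (2).

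**Proposition 1.** *In this model a learning curve and its usable information are*

$$
Q(c)=\left(\frac{c\lambda}{1+c\lambda}\right)^{p-1},\qquad \mathcal J=\frac{p\lambda^{p-1}}{(1+\lambda)^p-\lambda^p}.
$$

*Under $P_{n,\nu,t}$, the law of $T_n:=F(\sqrt n\,\bar W_n)/\sqrt{K[(1+\lambda)^p-\lambda^p]}$ converges weakly to $\mathcal N(\mathcal J^{1/2}t,1)$, in $\Lambda_n$-probability. Hence tests based on $T_n$ attain both bounds of Corollary 1.*

For $p=2$, $\mathcal J=Q(2)$: the test uses exactly the share that could be learned from twice as many observations. In general $\mathcal J/Q(1)\ge k_0:=p/(1+\lambda)$, and $k_0$ can be arbitrarily large. So no fixed multiple of $Q(1)$ is a valid bound.

## 4 Points of identification failure

The next result supplies a learning curve near a law $P_*$ at which the efficient score vanishes. It applies when the score can point in many directions without the null law moving far from $P_*$. Below, $\chi^2(P,P_*):=\int(dP/dP_*-1)^2dP_*$, and $\|\cdot\|$ applied to a matrix is the operator norm.

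**Proposition 2.** *Let $r=1$ and let $\eta=\beta$ be uniform on the unit sphere of $\mathbb R^K$, with $K\to\infty$. Suppose that there are an $\mathbb R^K$-valued function $g$ and a law $P_*$, both free of $\beta$, and a constant $\lambda>0$ such that, uniformly in $\beta$,*

*(i) $P_\beta(u_\beta-g^\top\beta)^2\to0$, $\ \|P_\beta gg^\top-I_K\|\to0$ and $P_\beta|g|^4=o(n)$;*

*(ii) $n\chi^2(P_\beta,P_*)\le\lambda K$ for large $n$.*

*Then $Q(c)=1-e^{-2c\lambda}$ is a learning curve. It has $\mathcal J<1$ and $\mathcal J\le4\lambda$.*

These conditions concern a single observation under the null. No mixture likelihood has to be evaluated.

## 5 Examples

Fix an integer $s\ge2$. For functions, let $\|\cdot\|$ be the $L_2$ norm under Lebesgue measure. Let $\mathscr F$ consist of the $f$ in the Sobolev space $H^s(\mathbb R)$ which vanish outside $[0,1]$ and satisfy $\|f^{(s)}\|\le1$. Wirtinger's inequality gives $\sup|f|\le\|f'\|<1/2$.

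The first example is Example 1 with $f\in\mathscr F$. The second is a simple case of the simultaneous equations model of Lee and Mesters (2024).

**Example 2** (Non-Gaussian shocks). One observes $W=R(\theta)(\epsilon_1,\epsilon_2)^\top$, where $R(\theta)$ is rotation by the angle $\theta$ and $\theta_0=0$. The shocks are i.i.d. with density $(1+f)\varphi$, mean zero and variance one. In this example $\mathscr F$ is therefore further restricted by $\int x^lf\varphi=0$ for $l=0,1,2$. Identification fails at $f=0$.

With $h:=f'/(1+f)$, the score for $\theta$ at $w=(w_1,w_2)$ is

$$
\tilde\ell_f(w)=w_2h(w_1)-w_1h(w_2).
$$

It is efficient because it is antisymmetric in $(w_1,w_2)$, while nuisance scores are symmetric. As $\int xf'\varphi=\int(x^2-1)f\varphi=0$, its variance is $\tilde{\mathcal I}_f=2\int f'^2\varphi/(1+f)$.

In both examples let $P_{n,f,t}$ be the law of the sample under $\theta=t/(n\tilde{\mathcal I}_f)^{1/2}$. For $0<\mu_n=o(n)$, let

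$$
\mathscr F_n:=\{f\in\mathscr F:n\tilde{\mathcal I}_f\ge\mu_n\}
$$

be the set on which the concentration parameter is at least $\mu_n$.

**Theorem 2.** *In either example, suppose that $\mu_n/n^{3/(2s+1)}\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<\infty$, there is $J(\kappa)<1$, with $J(0)=0$, such that every sequence of tests with $\limsup_n\sup_{f\in\mathscr F_n}P_f^n\phi_n\le\alpha$ satisfies*

$$
\limsup_n\ \inf_{f\in\mathscr F_n,\ t^2=a}P_{n,f,t}\phi_n\le\Psi_1\big(J(\kappa)a\big)\qquad\text{for all }a>0.
$$

*(ii) If $\kappa=\infty$, there is a C($\alpha$) test whose null rejection probability tends to $\alpha$ uniformly over all of $\mathscr F$, and whose power at each $t$ tends to $\Psi_1(t^2)$ uniformly over $\mathscr F_n$.*

When $\kappa=0$, no test can guarantee non-trivial power at any fixed number of efficient standard errors from the null, even if $\mu_n$ diverges polynomially. The test in (ii) needs no truncation of its estimated variance.

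## 6 Conclusion

The power of a test is limited by how well the efficient score could be estimated from samples at least as large as its own, and these limits combine through a harmonic mean. The resulting bound contains the classical one, is attained in the models of Proposition 1, and gives the exact rate at which efficiency breaks down in the two examples. I do not claim that it is attained in every model, or that the constants $J(\kappa)$ are optimal. The proof uses independence, and the dependent case remains open.

## A Proofs of the main results

I use the following standard fact repeatedly. If $L_n\ge0$, $\mathbb EL_n\le1$ and $L_n$ converges in law to a limit with mean one, then $(L_n)$ is uniformly integrable.

**Lemma 1.** *Let $u_\eta$ satisfy the moment conditions of Assumption 1. Suppose that $h_\eta\ge-\sqrt n$, $P_\eta h_\eta=0$ and $P_\eta(h_\eta-t^\top u_\eta)^2\to0$ in probability. Then $\sum_{i\le n}\log(1+h_\eta(W_i)/\sqrt n)$ has the expansion (2).*

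*Proof.* The function $h_\eta$ inherits the Lindeberg condition. Hence $\max_i|h_\eta(W_i)|/\sqrt n\to0$ and $n^{-1}\sum_ih_\eta(W_i)^2\to|t|^2$ in probability. By Chebyshev's inequality given $\eta$, $n^{-1/2}\sum_ih_\eta(W_i)-t^\top\Delta_n\to0$ in probability. Expand the logarithm to second order. ∎

### Proof of Theorem 1

**Step 0: Reductions.** Under $\mathbb P$, $\Delta_n\rightsquigarrow\mathcal N(0,I_r)$. Pass to a subsequence along which $(\phi_n,\Delta_n)$ converges in law. By (2) and uniform integrability, $\pi_n(t)$ then has a limit $\pi(t)$ for every $t$.

Let $\mathscr P(\Sigma)$ be the set of functions $t\mapsto\mathbb E\psi(Z+\Sigma^{1/2}t)$ with $0\le\psi\le1$. Tests form a weak-$*$ compact set, and normal laws are continuous in their means in total variation. Therefore

$$
\pi^i\in\mathscr P(\Sigma_i),\quad\Sigma_i\to\Sigma,\quad\pi^i\to\pi\text{ pointwise}\quad\Longrightarrow\quad\pi\in\mathscr P(\Sigma). \tag{4}
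$$

Fix $\varepsilon>0$ and an integer $M\ge2$. For $1\le j<M$ put

$$
\Gamma_j:=M\big(Q(M/j)+\varepsilon I_r\big),\qquad\Sigma:=\Big(\sum_j\Gamma_j^{-1}\Big)^{-1},\qquad B_j:=\Gamma_j^{-1}\Sigma .
$$

Then $\sum_jB_j=I_r$ and $\sum_jB_j^\top\Gamma_jB_j=\Sigma$. By Riemann sums in $x=1/c$, $\Sigma\to\mathcal J_\varepsilon$ as $M\to\infty$. In view of (4), it suffices to prove that $\pi\in\mathscr P(\Sigma)$.

Choose $\epsilon_n\downarrow0$ so slowly that the Lindeberg condition holds at level $\epsilon_n\sqrt n/2$. Truncate $u_\eta$ at this level and recentre it. The change vanishes in $L_2(P_\eta)$, in probability, so Assumption 1 and (3) are unaffected. I may therefore assume that $|u_\eta|\le\epsilon_n\sqrt n$. Below, $n$ is large and $C$ denotes constants depending only on $M,\varepsilon,Q,r$ and $t$.

**Step 1: The alternative as biased deletion.** Let $N:=M(n+\lceil n^{2/3}\rceil)$. For $j<M$ and $i\le N$ take coins $\xi_{ji}$, independent of each other and of everything else, with

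$$
\mathbb P(\xi_{ji}=1)=\frac j{j+1},\qquad\mathbb P(\xi_{ji}=-j)=\frac1{j+1}.
$$

They have mean zero and variance $j$. Put $S_1:=\{1,\dots,N\}$ and $S_{j+1}:=\{i\in S_j:\xi_{ji}=1\}$. Each $i$ lies in $S_j$ with probability $1/j$, so $|S_j|=nM/j+O_{\mathbb P}(n^{2/3})$. Let $\phi$ be $\phi_n$ applied to the first $n$ observations in $S_M$, or zero if there are fewer.

The event $G:=\{\sum_{i\le N}|u_\eta(W_i)|^2\le(Mr+1)n\}$ has probability tending to one. Put $v_i:=\mathbf 1_G\,u_\eta(W_i)/\sqrt n$, so that

$$
\sum_i|v_i|^2\le C,\qquad\max_i|v_i|\le\epsilon_n. \tag{5}
$$

Let $V_j$ have rows $v_i^\top$, $i\in S_j$, and define

$$
y_j:=V_jB_jt,\qquad L_j:=\prod_{i\in S_j}(1+\xi_{ji}y_{ji}).
$$

Let $\mathcal F_j$ be generated by $\eta$, $W_1,\dots,W_N$ and the coins of rounds before $j$. Then $L_j>0$ and $\mathbb E[L_j\mid\mathcal F_j]=1$. Reweighting $\mathbb P$ by $\prod_jL_j$ preserves the law of $(\eta,W_1,\dots,W_N)$ and multiplies the probability that $i$ survives round $j$ by $1+y_{ji}$. I claim that

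$$
\mathbb E\Big[\phi\prod_jL_j\Big]=\pi_n(t)+o(1). \tag{6}
$$

Omitting $\mathbf 1_G$ from $v_i$ changes the left side by at most $\mathbb P(G^c)$. After this omission, and given $\eta$, the observations and their fates are i.i.d. under the reweighted law. Observation $i$ survives all rounds with probability $w(W_i)/M$, where

$$
w:=\prod_j\big(1+u_\eta^\top B_jt/\sqrt n\big),\qquad\big|w-1-t^\top u_\eta/\sqrt n\big|\le C|u_\eta|^2/n .
$$

Thus $P_\eta w=1+O_{\mathbb P}(1/n)$, and at least $n$ observations survive with probability tending to one. Given $\eta$ and their indices, the survivors are i.i.d. with density $w/P_\eta w$ relative to $P_\eta$.

Lemma 1 applies to $h_\eta:=\sqrt n(w/P_\eta w-1)$, because $|u_\eta|^2/\sqrt n\le\epsilon_n|u_\eta|$. So the likelihood ratio of $n$ survivors and $dP_{n,\eta,t}/dP_\eta^n$ have the same expansion. Both are uniformly integrable, and hence their difference vanishes in $L_1(\mathbb P)$. The singular part of $P_{n,\eta,t}$ consequently has vanishing average mass. This proves (6).

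**Step 2: Removing the bias that cannot be learned.** Fix $\delta>0$. Let $\mathcal D_j$ be generated by $S_j$ and $(W_i)_{i\in S_j}$. Put $\Omega_j:=\mathbb E[V_jV_j^\top\mid\mathcal D_j]$, and let $\Pi_j$ project onto its eigenspaces with eigenvalue greater than $\delta$.

By (5), $\operatorname{rank}\Pi_j\le C/\delta$. Since $\Pi_j\preceq\Omega_j/\delta$, the diagonal entries of $\Pi_j$ are at most $\epsilon_n^2/\delta$. Hence

$$
\text{each row of }\Pi_jV_j\text{ has norm at most }C\epsilon_n/\sqrt\delta. \tag{7}
$$

Define $L_j^*$ as $L_j$, with $\Pi_jy_j$ in place of $y_j$. I claim that

$$
\limsup_n\Big|\mathbb E\Big[\phi\Big(\prod_jL_j-\prod_jL_j^*\Big)\Big]\Big|\le C\delta^{1/4}. \tag{8}
$$

The difference of products is the sum over $j$ of $H(L_j-L_j^*)R$, where $H:=\prod_{l<j}L_l^*$ and $R:=\prod_{l>j}L_l$. Fix $j$ and drop it from $L,L^*,V,y,\Pi,\Omega$ and $\mathcal D$. Since $\mathbb E[L_l^{*2}\mid\mathcal F_l]\le\exp(l|y_l|^2)$, we have $\mathbb EH^2\le C$.

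Let $\xi^+$ denote the coins of rounds $j,\dots,M-1$. They are independent of $\mathcal F_j$, the pair $(H,V)$ is $\mathcal F_j$-measurable, and $\phi$ is determined by $\mathcal D$ and $\xi^+$. Let $(\tilde H,\tilde V)$ be a conditionally independent copy of $(H,V)$ given $\mathcal D$, also independent of $\xi^+$. Mark with a tilde the quantities built from this copy and the *same* coins $\xi^+$. Conditioning on $(\mathcal D,\xi^+)$ and applying Cauchy–Schwarz gives

$$
\big|\mathbb E[\phi H(L-L^*)R\mid\mathcal D]\big|^2\le\mathbb E[H\tilde HA\mid\mathcal D], \tag{9}
$$

where $A:=\mathbb E_{\xi^+}\big[(L-L^*)R(\tilde L-\tilde L^*)\tilde R\big]$.

Write $R=\prod_{i\in S_j}R_i$, where $R_i$ collects the factors belonging to observation $i$. If $\xi_{ji}\ne1$, then $R_i=1$. Given $\xi_{ji}=1$, $R_i$ has mean one over the later coins and $|R_i-1|\le C|v_i|$. So $s_i:=\operatorname{Cov}_{\xi^+}(R_i,\tilde R_i\mid\xi_{ji}=1)$ satisfies $|s_i|\le C|v_i||\tilde v_i|$. For $z\in\{y,\Pi y\}$ and $\tilde z\in\{\tilde y,\Pi\tilde y\}$, independence across $i$ yields

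$$
\begin{aligned}
\mathbb E_{\xi^+}\Big[R\tilde R\prod_i(1+\xi_{ji}z_i)(1+\xi_{ji}\tilde z_i)\Big]
&=\prod_i\Big[1+jz_i\tilde z_i+\tfrac j{j+1}(1+z_i)(1+\tilde z_i)s_i\Big]\\
&=\exp\Big(jz^\top\tilde z+\tfrac j{j+1}\sum_is_i\Big)+o(1).
\end{aligned}
$$

By (5) and (7), the exponent is bounded in absolute value by $C$, and the $o(1)$ is uniform for fixed $\delta$. Three of the four choices of $(z,\tilde z)$ give the same inner product $y^\top\Pi\tilde y$. Summing the four terms with their signs therefore gives

$$
|A|\le C\,|y^\top(I-\Pi)\tilde y|+o(1).
$$

Put $\Xi:=(I-\Pi)\mathbb E[yy^\top\mid\mathcal D](I-\Pi)$. Then $\Xi\preceq C(I-\Pi)\Omega(I-\Pi)\preceq C\delta I$ and $\operatorname{tr}\Xi\le C$. Hence

$$
\mathbb E\big[(y^\top(I-\Pi)\tilde y)^2\mid\mathcal D\big]=\operatorname{tr}\Xi^2\le C\delta .
$$

By Cauchy–Schwarz, the right side of (9) is at most $\mathbb E[H^2\mid\mathcal D]\,(C\sqrt\delta+o(1))$. Taking square roots and expectations, and summing over $j$, proves (8).

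**Step 3: The remaining experiment.** Let $\zeta_j:=V_j^\top\Pi_j(\xi_{ji})_{i\in S_j}$. Given $\mathcal F_j$, this is a sum of independent centred terms, uniformly small by (7), with bounded covariance $\hat\Gamma_j:=jV_j^\top\Pi_jV_j$. A second-order expansion and Chebyshev's inequality give

$$
\log L_j^*=t^\top B_j^\top\zeta_j-\tfrac12t^\top B_j^\top\hat\Gamma_jB_jt+o_{\mathbb P}(1).
$$

The set $S_j$ is independent of $\eta$ and the data. Given $S_j$, the projection $\Pi_j$ is a function of the observations in $S_j$ and has bounded rank. Because (3) holds for every sequence of sample sizes and projections, it holds uniformly over the values of $S_j$ with $\big||S_j|-nM/j\big|\le n^{3/4}$. Therefore $\mathbb P(\hat\Gamma_j\preceq\Gamma_j)\to1$.

Let $E_j:=\Gamma_j-\hat\Gamma_j$ on this event and $E_j:=0$ otherwise. With new independent standard normal vectors $Z_j$, put

$$
\bar\zeta_j:=\zeta_j+E_j^{1/2}Z_j,\qquad
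\bar L:=\prod_jL_j^*\exp\Big(t^\top B_j^\top E_j^{1/2}Z_j-\tfrac12t^\top B_j^\top E_jB_jt\Big).
$$

Integrating out the $Z_j$ shows that $\mathbb E\bar L=1$ and $\mathbb E[\phi\bar L]=\mathbb E[\phi\prod_jL_j^*]$.

Given $\mathcal F_j$ and $Z_1,\dots,Z_{j-1}$, the characteristic function of $\bar\zeta_j$ converges in probability to that of $\mathcal N(0,\Gamma_j)$. By successive conditioning, the $\bar\zeta_j$ are asymptotically independent with these laws. Hence

$$
\zeta:=\sum_jB_j^\top\bar\zeta_j\rightsquigarrow\mathcal N(0,\Sigma),\qquad\log\bar L=t^\top\zeta-\tfrac12t^\top\Sigma t+o_{\mathbb P}(1).
$$

Neither $\phi$ nor $\zeta$ depends on $t$. Along a further subsequence $(\phi,\zeta)\rightsquigarrow(\phi_\infty,\zeta_\infty)$. Uniform integrability then gives, for every $t$,

$$
\mathbb E[\phi\bar L]\to\pi^\delta(t):=\mathbb E\Big[\mathbb E[\phi_\infty\mid\zeta_\infty]\,e^{t^\top\zeta_\infty-t^\top\Sigma t/2}\Big].
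$$

This function belongs to $\mathscr P(\Sigma)$. By (6) and (8), $|\pi(t)-\pi^\delta(t)|\le C\delta^{1/4}$. Let $\delta\downarrow0$ and apply (4). ∎

### Proofs of Corollaries 1–4

In the first three proofs, take a subsequence realising the limit superior in question, and let $\pi$ and $\psi$ be given by Theorem 1.

*Corollary 1.* If $\mathcal J=0$, then $\pi$ is constant. Otherwise apply the Neyman–Pearson lemma and the optimality of the two-sided normal test among unbiased tests (Lehmann and Romano, 2005, Theorem 3.2.1 and Section 4.2). ∎

*Corollary 2.* In a $q$-dimensional standard Gaussian shift, mix the mean uniformly over the sphere of radius $\sqrt a$. The likelihood ratio is strictly increasing in the norm of the observation. By the Neyman–Pearson lemma, a level $\alpha$ test has average power at most $\Psi_q(a)$, with equality only if it equals the $\chi^2_q$ test almost everywhere. Applying this on the range of $\mathcal J$ proves the first claim.

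For the second, $\bar\psi(x):=\mathbb E\psi(\mathcal J^{1/2}x+(I_r-\mathcal J)^{1/2}Z)$ has power function $\pi$ in the experiment $\mathcal N(t,I_r)$. If $\inf_{|t|^2=a}\pi(t)\ge\Psi_r(a)$, then $\bar\psi(x)=\mathbf 1\{|x|^2>c_r\}$ almost everywhere. But $\bar\psi$ is continuous on every line parallel to an eigenvector of $\mathcal J$ with eigenvalue below one. By Fubini's theorem this is a contradiction. ∎

*Corollary 3.* Rescale $t\neq0$ to a unit vector $v$. On the interval, $(Q(c)+\varepsilon I_r)^{-1}\succeq vv^\top/\varepsilon$. Thus $\mathcal J_\varepsilon^{-1}\succeq b\,vv^\top/\varepsilon$ for a constant $b>0$. Evaluating both quadratic forms at $\mathcal J_\varepsilon v$ gives $v^\top\mathcal J_\varepsilon v\le\varepsilon/b$. Hence $\mathcal Jt=0$ and $\pi(t)=\pi(0)$. ∎

*Corollary 4.* For $g\in C_0(\mathbb R^r)$ with $0\le g\le1$, apply Theorem 1 to $g(T_n)$. It shows that $t\mapsto\int g(y+t)\,d\mathcal L(y)$ lies in $\mathscr P(\mathcal J)$. So $\mathcal L$ is invariant under translation by $\ker\mathcal J$, which forces $\ker\mathcal J=\{0\}$. Therefore

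$$
\int g(y+t)\,d\mathcal L(y)=\mathbb E\,\psi_g(t+\mathcal J^{-1/2}Z),\qquad0\le\psi_g\le1 .
$$

By completeness of the normal location family, $\psi_g\in L_\infty$ is unique. Hence $g\mapsto\psi_g$ extends to a bounded positive linear map $C_0\to L_\infty$ which commutes with translations. Translation is norm continuous on $C_0$, so each $\psi_g$ has a uniformly continuous version. By the Riesz representation theorem, $\psi_g(0)=\int g\,d\mathcal M$ for a finite measure $\mathcal M$, and then $\psi_g(x)=\int g(x+y)\,d\mathcal M(y)$. Setting $t=0$ in the display gives the convolution, and so $\mathcal M$ has mass one. ∎

### Proofs of Propositions 1 and 2

**Lemma 2.** *Let $r=1$, let $g$ be a vector-valued function free of $\eta$, and let $e_\eta$ be unit vectors. Suppose that $P_\eta(u_\eta-g^\top e_\eta)^2$, $\|P_\eta gg^\top-I\|$ and $P_\eta|g|^4/n$ vanish in probability. For $\hat\Pi$ as in Definition 1, there is a data-dependent orthogonal projection $\hat\Pi_1$ of rank at most $k$ with*

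$$
m^{-1}|\hat\Pi U|^2\le|\hat\Pi_1e_\eta|^2+o_{\mathbb P}(1).
$$

*Proof.* Let $\mathbf G$ have rows $g(W_i)^\top$. Then $|U-\mathbf Ge_\eta|^2/m\to0$ in probability. Given $\eta$, the squared Frobenius norm of $\mathbf G^\top\mathbf G/m-P_\eta gg^\top$ has mean at most $P_\eta|g|^4/m$. So $\|\mathbf G\|^2/m\to1$ in probability. Let $\hat\Pi_1$ project onto the row space of $\hat\Pi\mathbf G$. Then $|\hat\Pi\mathbf Ge_\eta|=|\hat\Pi\mathbf G\hat\Pi_1e_\eta|\le\|\mathbf G\|\,|\hat\Pi_1e_\eta|$. ∎

*Proof of Proposition 1.* The value of $\mathcal J$ follows from $\mathcal J^{-1}=\int_0^1(1+x/\lambda)^{p-1}dx$.

*The statistic.* Since $|\nu-\tilde\nu|$ is distributed as $|\mathcal N(0,\lambda)|$, every $x=\nu+be$ with $|b|\le|t|$ is within $O_{\mathbb P}(1)$ of $\tilde\nu$. Also $\max|\tilde\nu_{jl}|=O_{\mathbb P}(\sqrt{\log K})$. Write $x_j$ for the $j$th row. For any polynomial $h$ on $\mathbb R^p$, the mean value theorem and the law of large numbers give, uniformly in $b$ and in probability,

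$$
K^{-1}\sum_j|h(x_j)-h(\tilde\nu_j)|^2\to0,\qquad K^{-1}\sum_jh(x_j)\to\mathbb Eh(\tilde\nu_1). \tag{10}
$$

In particular, $|\nabla F(x)-\nabla F(\tilde\nu)|=o_{\mathbb P}(\sqrt K)$ and $|\nabla F(\tilde\nu)|^2/K\to p\lambda^{p-1}$. Integrating $e^\top\nabla F(\nu+be)$ over $b$ yields $F(\nu+te)/\sqrt K\to t(p\lambda^{p-1})^{1/2}$.

Under $P_{n,\nu,t}$, $\sqrt n\,\bar W_n\sim\mathcal N(x,I)$ with $x=\nu+te$. So $F(\sqrt n\,\bar W_n)$ is a sum of $K$ independent terms, with mean $F(x)$ and variance

$$
\sum_j\Big[\prod_l(1+x_{jl}^2)-\prod_lx_{jl}^2\Big]=K\big[(1+\lambda)^p-\lambda^p\big]+o_{\mathbb P}(K).
$$

By (10), the fourth central moments of the terms sum to $O_{\mathbb P}(K)$. Lyapunov's theorem gives the limit of $T_n$.

*The learning curve.* Let $\tilde{\mathbb P}$ be the joint law of $\tilde\nu$ and $W_1,\dots,W_m$ when the observations have mean $\tilde\nu/\sqrt n$. Given $\tilde\nu$, the laws $\mathbb P$ and $\tilde{\mathbb P}$ differ by a Gaussian shift of length $\sqrt{m/n}\,|\nu-\tilde\nu|=O_{\mathbb P}(1)$. They are thus contiguous, and it suffices to prove (3) under $\tilde{\mathbb P}$.

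Lemma 2 applies there with $g(W)=W$, since $K^2=o(n)$. Moreover, $e$ is within $o_{\tilde{\mathbb P}}(1)$ of $\nabla F(\tilde\nu)/(Kp\lambda^{p-1})^{1/2}$.

Given the data, the entries of $\tilde\nu$ are independent. Their conditional means $\bar\nu_{jl}$ are i.i.d. $\mathcal N(0,\lambda q_n)$, with $q_n\to c\lambda/(1+c\lambda)$. By multilinearity, the conditional mean of $\nabla F(\tilde\nu)$ is $\nabla F(\bar\nu)$, and

$$
|\nabla F(\bar\nu)|^2/(Kp\lambda^{p-1})\to Q(c)\quad\text{in probability.}
$$

The conditional covariance of $\nabla F(\tilde\nu)$ is block diagonal. The traces of its $K$ blocks have bounded second moments, so its operator norm is $O_{\tilde{\mathbb P}}(\sqrt K)$. As $\hat\Pi_1$ has rank at most $k$, it follows that $|\hat\Pi_1(\nabla F(\tilde\nu)-\nabla F(\bar\nu))|^2=o_{\tilde{\mathbb P}}(K)$. Hence $|\hat\Pi_1e|^2\le Q(c)+o_{\tilde{\mathbb P}}(1)$. ∎

*Proof of Proposition 2.* Fix $q\in(1-e^{-2c\lambda},1)$. By Lemma 2, it suffices to show that $E:=\{|\hat\Pi_1\beta|^2>q\}$ has vanishing probability.

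Under $\mathbb P_*:=\Lambda_n\otimes P_*^m$, $\beta$ is independent of $\hat\Pi_1$. So $|\hat\Pi_1\beta|^2$ is stochastically dominated by a $\mathrm{Beta}(k/2,(K-k)/2)$ variable, whose density gives $\mathbb P_*(E)\le e^{o(K)}(1-q)^{K/2}$. By Cauchy–Schwarz and (ii),

$$
\mathbb P(E)^2\le(1+\lambda K/n)^m\,\mathbb P_*(E)\le\exp\Big\{K\big[c\lambda+\tfrac12\log(1-q)+o(1)\big]\Big\}\to0 .
$$

Finally, $Q<1$ gives $\mathcal J<1$, and $Q(c)\le2c\lambda$ gives $\mathcal J^{-1}\ge\int_1^\infty(2\lambda c^3)^{-1}dc=1/(4\lambda)$. ∎

### Proof of Theorem 2

Put $\gamma:=(s-1)/(2s+1)$, so that $n^{1-2\gamma}=n^{3/(2s+1)}$. In both examples $\tilde{\mathcal I}_f\asymp\|f'\|^2$ uniformly on $\mathscr F$, and $u_f=\tilde\ell_f/\tilde{\mathcal I}_f^{1/2}$.

**Local asymptotic normality.** Consider any sequence $f=f_n\in\mathscr F$ with $\|f'\|\gtrsim n^{-\gamma}$. Plancherel's theorem and Hölder's inequality give $\|f''\|\le\|f'\|^{1-1/(s-1)}$. Also $\sup|f'|^2\le2\|f'\|\|f''\|$. With $\theta=t/(n\tilde{\mathcal I}_f)^{1/2}$, it follows that

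$$
P_fu_f^4\lesssim\frac{\sup|f'|^2}{\|f'\|^2}\lesssim n^{1/(2s+1)},\qquad n\theta^4\|f''\|^2\lesssim\frac1{n\|f'\|^{2s/(s-1)}}\lesssim n^{-1/(2s+1)}. \tag{11}
$$

The first bound implies the Lindeberg condition.

In Example 1 the log-likelihood ratio is $\sum_i(\epsilon_id_i-d_i^2/2)$, with $d:=f(X_1+\theta X_2)-f(X_1)$. Taylor's formula gives $nP_f(d-\theta X_2f'(X_1))^2\lesssim n\theta^4\|f''\|^2$. Together with (11) and Chebyshev's inequality, this proves (2).

In Example 2, let $F(w):=(1+f(w_1))(1+f(w_2))$ and $D:=w_2\partial_1-w_1\partial_2$. The density of $W$ relative to $\mathcal N(0,I_2)$ is $F\circ R(-\theta)$. Rotations are isometries of $L_2(\mathcal N(0,I_2))$, so in the norm $\|\cdot\|_{\mathcal N}$ of that space,

$$
\|F\circ R(-\theta)-F-\theta DF\|_{\mathcal N}\le\tfrac12\theta^2\|D^2F\|_{\mathcal N}\lesssim\theta^2\|f''\| .
$$

As $F\ge1/4$ and $DF/F=\tilde\ell_f$, (11) and Lemma 1 prove (2).

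The sequence $f_n$ was arbitrary, so Assumption 1 holds for any $\Lambda_n$ carried by a set $\{f\in\mathscr F:\|f'\|\ge c_0n^{-\gamma}\}$ with $c_0>0$.

**Part (i).** Fix a nonzero $\omega\in C_c^\infty(0,1)$. For $j\le K$ put

$$
f_j(x):=a_j\,\omega'''(Kx-j+1)/\varphi(x),
$$

with $a_j>0$ chosen so that $\int f_j'^2\varphi=1$. For large $K$, $a_j\asymp K^{-1/2}$, so $\|f_j^{(l)}\|\lesssim K^{l-1}$ for $0\le l\le s$ and $\sup|f_j'|^2\lesssim K$. The supports are disjoint, and $\int x^lf_j\varphi=0$ for $l\le2$.

For $|\beta|=1$ let $f_\beta:=\rho\sum_j\beta_jf_j$, where $\rho:=a_0K^{1-s}$. If the constant $a_0$ is small enough, then $f_\beta\in\mathscr F$. Take $K:=\lfloor bn^{1/(2s+1)}\rfloor$. Then

$$
n\tilde{\mathcal I}_{f_\beta}\ge n\rho^2\ge a_0^2\,b^{-2(s-1)}n^{3/(2s+1)} .
$$

Choose $b>0$ with $a_0^2b^{-2(s-1)}>\kappa$. Then $f_\beta\in\mathscr F_n$ for all $\beta$ and large $n$.

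To apply Proposition 2, let $P_*$ be the null law with $f=0$. In the two examples respectively, take

$$
g_j=YX_2f_j'(X_1),\qquad g_j(w)=\big(w_2f_j'(w_1)-w_1f_j'(w_2)\big)/\sqrt2 .
$$

In Example 1, $P_\beta gg^\top$ is diagonal with entries $\int(1+f_\beta^2)f_j'^2\varphi$, and $u_\beta-g^\top\beta=-X_2f_\beta(X_1)f_\beta'(X_1)/\rho$. In Example 2, $P_*gg^\top=I_K$ because $\int xf_j'\varphi=0$. There $dP_\beta/dP_*=F$, and $g^\top\beta$ is obtained from $u_\beta$ by replacing each factor $1+f_\beta$ by one. Since $\sup|f_\beta|\lesssim\rho\to0$, the first two requirements of Proposition 2(i) hold in both examples. Disjointness of the supports gives $P_\beta|g|^4\lesssim K^2=o(n)$.

The divergence $\chi^2(P_\beta,P_*)$ equals $\int(e^{f_\beta^2}-1)\varphi$ in Example 1 and $(1+\int f_\beta^2\varphi)^2-1$ in Example 2. Both are $O(K^{-2s})$. So Proposition 2(ii) holds with $\lambda=Cb^{-(2s+1)}$, where $C$ does not depend on $b$.

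Worst-case power is at most average power. Corollary 2 therefore bounds it by $\Psi_1(\mathcal Ja)$, where $0<\mathcal J<1$ and $\mathcal J\le4\lambda$. If $\kappa=0$, every $b$ is admissible, and letting $b\to\infty$ gives $J(0)=0$.

**Part (ii).** Since $\kappa=\infty$, there is $n_1=o(n)$ with $n_1^{-2\gamma}=o(\mu_n/n)$. Let $e_1,e_2,\ldots$ be the non-constant trigonometric basis functions on $[0,1]$, extended by zero. Under the null, $\int fe_j$ is the mean of $Ye_j(X_1)/\varphi(X_1)$ in Example 1 and of $e_j(\epsilon_1)/\varphi(\epsilon_1)$ in Example 2. These variables are observed under the null and have uniformly bounded variance.

Estimate the coefficients up to frequency $L\asymp n_1^{1/(2s+1)}$ by sample means over the first $n_1$ observations. Let $\hat d$ be the derivative of the resulting series on $[0,1]$, extended by zero. The periodic extension of $f$ has $s$ square integrable derivatives, so uniformly on $\mathscr F$,

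$$
\mathbb E\|\hat d-f'\|^2\lesssim L^3/n_1+L^{-2(s-1)}\lesssim n_1^{-2\gamma}. \tag{12}
$$

Let $\hat f(x)$ be $\int_0^x\hat d$, clipped to $[-1/2,1/2]$, so that $\sup|\hat f-f|\le\|\hat d-f'\|$. Let $\hat e:=\hat d/\|\hat d\|$, or $e_1$ if $\hat d=0$. Then $\|\hat e\|=1$ and $\sup|\hat e|^2\lesssim L$. With $\hat h:=\hat e/(1+\hat f)$, define in the two examples

$$
\hat g=(Y-\hat f(X_1))X_2\,\hat e(X_1),\qquad\hat g(w)=w_2\hat h(w_1)-w_1\hat h(w_2).
$$

The test rejects when $|T_n|>z_{\alpha/2}$, where

$$
T_n:=\sum_{i>n_1}\hat g(W_i)\Big/\Big(\sum_{i>n_1}\hat g(W_i)^2\Big)^{1/2}.
$$

Condition on the first $n_1$ observations. For every $f\in\mathscr F$, $P_f\hat g=0$ and $P_f\hat g^4\lesssim L=o(n)$. Also $P_f\hat g^2\gtrsim1$. This is immediate in Example 1. In Example 2, Cauchy–Schwarz gives

$$
P_f\hat g^2\ge2\,P_f\hat h(\epsilon_1)^2\,\Big(1-\int_0^1x^2(1+f)\varphi\Big),
$$

and the last integral is below $1/5$. By the Lyapunov and Chebyshev theorems, $T_n\rightsquigarrow\mathcal N(0,1)$ under the null along every sequence in $\mathscr F$. This proves the claim about size.

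Along any sequence in $\mathscr F_n$, (12) gives $\|\hat d-f'\|/\|f'\|\to0$ in null probability. Hence $P_f(\hat g-\tilde\ell_f/\|f'\|)^2\to0$ in probability. As $n_1=o(n)$, it follows that $T_n-\Delta_n\to0$ in null probability. By (2) and Le Cam's third lemma, $T_n\rightsquigarrow\mathcal N(t,1)$ under $P_{n,f,t}$. The sequence was arbitrary, so the power converges to $\Psi_1(t^2)$ uniformly over $\mathscr F_n$. ∎
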